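# Exact Passivity Conditions for Plug-and-Play Operation of Balanced Nonlinear AC Loads

Claude

*Autonomous unpublished manuscript*

**Abstract:** Passivity-based stability certificates for AC microgrids need a test for each load. Strehle et al. (2020) gave sufficient inequalities for ZIP and exponential loads and left necessary and sufficient ones open. In this paper, we derive a necessary and sufficient inequality for balanced static loads whose admittance is a piecewise continuous function of the voltage amplitude. It covers large signals, all phase angles and arbitrary storage functions. If the generation units are passive and detectable and all π-lines are admitted, it is also the exact requirement on the loads for global asymptotic stability of a given operating point in every topology. For continuous loads that do not generate active power, a first-order lag leaves the condition unchanged. Finally, we bound the efficiency of every reciprocal passive feeder that restores this global stability for a single load. If the load draws constant power down to 70% of its operating voltage, the efficiency is at most 7/17, and this constant is optimal.

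## 1. Introduction

In an AC microgrid, loads and *distributed generation units* (DGUs) are connected and removed during operation. Stability guarantees should therefore rest on conditions that each component can check alone. Passivity with respect to the operating point is such a condition, because the storage functions of the components add up to a Lyapunov function in any topology.

For ZIP and exponential loads, Strehle et al. (2020) obtained sufficient passivity conditions by requiring the Jacobian of the load current to have a positive definite symmetric part. They named necessary and sufficient inequalities as future work. The later framework of Strehle et al. (2021) also uses sufficient load conditions. Recent nonlinear certificates retain the Jacobian test, either pointwise (Yang et al., 2026) or on convex voltage domains (Ru et al., 2026), or they assume monotone loads (Jiang, 2026). Baron-Prada et al. (2026) enclose the scaled relative graph of a constant-power load in a disk. The conditions of Gorbunov et al. (2026) and Hallinan and Lestas (2026) go beyond passivity, but concern linearized models.

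The Jacobian test leaves two gaps. (i) Passivity compares each voltage with the operating point only, so the test discards voltages at which the load is still passive. (ii) A range of amplitudes is an annulus in the *dq* plane, and the usual two-tier load model is discontinuous, so the Jacobian cannot simply be integrated along segments. We will see that the annulus is harmless, whereas the discontinuity can invalidate the test.

In this paper, we close both gaps. We first relate microgrid stability to an inequality between load voltages and currents. We then eliminate the phase angle from this inequality exactly. The result has a simple form in the hyperbolic geometry of admittances, which also lets us treat a load together with a lossy feeder.

Our main contributions are:

1. a necessary and sufficient passivity condition and the optimal passivity index for balanced static loads, with closed-form conditions for ZIP, exponential and two-tier ZIP models (Propositions 2 and 3);
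2. a proof that the same condition is exact for continuous, non-generating loads with a first-order lag (Proposition 4);
3. an efficiency bound for all reciprocal passive feeders that make a single load globally stable on every π-line, attained for two-tier ZIP loads with nonnegative coefficients and constant susceptance (Proposition 5 and Corollary 1).

## 2. Problem Formulation

We consider a balanced microgrid in a common *dq* frame rotating at $\omega_0>0$. We write *dq* vectors as complex numbers, $V=V_d+\mathrm iV_q$, with inner product $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. A star marks equilibrium values and a tilde marks deviations from them.

A π-line from node $j$ to node $k$ and a load node $k$ obey

$$L_{jk}\dot I_{jk}=-(R_{jk}+\mathrm i\omega_0L_{jk})I_{jk}+V_j-V_k,\tag{1}$$

$$C_k\dot V_k=-\mathrm i\omega_0C_kV_k-I_{L,k}+I_k.\tag{2}$$

Here $I_k$ is the net line current into the node, and $C_k$ collects the shunt capacitances of the adjacent lines. We omit the index when discussing one node. A load that consumes the active and reactive powers $P(r)$ and $Q(r)$ at amplitude $r$ draws the current (Strehle et al., 2020, Lemma 1)

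$$I_L=y(|V|)\,V,\qquad r^2y(r)=P(r)-\mathrm iQ(r).\tag{3}$$

We put $g=\operatorname{Re}y$ and denote the operating amplitude by $s=|V^*|$.

### 2.1 Preliminaries

**Assumption 1.** The microgrid is connected and contains a DGU. All $R_{jk}$, $L_{jk}$ and $C_k$ are positive and otherwise arbitrary.

**Assumption 2.** The admittance $y$ is defined on an interval $\mathcal V\subseteq[0,\infty)$ with $s$ in its interior. It is continuous except for finitely many finite jumps at interior points other than $s$.

At a jump, the load may take any admittance on the segment between the one-sided limits, and $y(r)$ in formulas means the right-hand limit. Solutions are those of the resulting differential inclusion. They exist and can be continued while they remain in a compact subset of the interior of the state domain (Filippov, 1988).

**Assumption 3.** Each DGU node, including any local load, is either an ideal source of constant voltage or a system $\dot z=F(z,I)$, $V=\phi(z)$ with continuous $F$ and $\phi$. In the second case, there are a $C^1$ function $H_{\rm D}$, positive definite about $z^*$ and radially unbounded, and a continuous $w\ge0$ such that

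$$\dot H_{\rm D}\le\langle\tilde V,\tilde I\rangle-w(z).$$

Moreover, $z^*$ is the only bounded solution on $\mathbb R$ with $I\equiv I^*$ and $w\equiv0$.

The last requirement is a detectability condition. It is automatic for strictly passive DGUs, where $w$ is positive definite.

We call a load node *passive on $\mathcal V$ with index $\mu\in\mathbb R$* if some finite function $\mathcal S\ge0$ of its state vanishes at the equilibrium and satisfies

$$\mathcal S\big|_{t_1}-\mathcal S\big|_{t_0}\le\int_{t_0}^{t_1}\big(\langle\tilde V,\tilde I\rangle-\mu|\tilde V|^2\big)\,dt\tag{4}$$

along all solutions with $|V(t)|\in\mathcal V$. *Passive* alone means $\mu=0$. No form is prescribed for the storage function $\mathcal S$.

### 2.2 Voltage Stability in Arbitrary Topologies

The load property that matters for stability is

$$\langle V-V^*,\,I_L-I_L^*\rangle\ge0\quad\text{whenever }|V|\in\mathcal V.\tag{5}$$

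Part (i) of the next proposition adapts the invariance argument of Strehle et al. (2021) to non-strict and discontinuous loads. Part (ii) is a steady-state version of the converse passivity idea of Colgate and Hogan (1988). Let

$$H=\sum_{\rm DGUs}H_{\rm D}+\sum_{\rm lines}\tfrac12L_{jk}|\tilde I_{jk}|^2+\sum_{\rm loads}\tfrac12C_k|\tilde V_k|^2,\tag{6}$$

where ideal sources contribute zero. Choose $\delta_k>0$ such that $|\tilde V_k|\le\delta_k$ implies $|V_k|\in\mathcal V_k$.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(i) An equilibrium at which every load satisfies (5) is asymptotically stable. It attracts all solutions with $H|_{t=0}<\min_k\frac12C_k\delta_k^2$. If all $\mathcal V_k=[0,\infty)$, it is globally asymptotically stable.*

*(ii) Suppose a load violates (5) at a voltage $V$. Then some microgrid consisting of this load, one π-line and one ideal source has two equilibria, with load voltages $V^*$ and $V$. If $P(s)>0$ and $Q(s)\ge0$, the source amplitude can be chosen equal to $s$.*

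**Proof.** (i) The supply terms of nodes and lines cancel by Kirchhoff's laws. While all $|\tilde V_k|\le\delta_k$, (5) therefore gives

$$\dot H\le-\sum R_{jk}|\tilde I_{jk}|^2-\sum w\tag{7}$$

almost everywhere. This proves stability. It also shows that solutions starting in the stated sublevel set remain there, so they are bounded and Lipschitz in time.

Let $t_n\to\infty$. By the Arzelà–Ascoli theorem, the translates of such a solution by $t_n$ have a subsequence converging locally uniformly on $\mathbb R$. The limit is bounded and satisfies the line and DGU equations, which are continuous. The right side of (7) is integrable in time, so the limit has $\tilde I_{jk}\equiv0$ and $w\equiv0$. By Assumption 3, its DGUs are at equilibrium. Equation (1) gives $\tilde V_j=\tilde V_k$ on every line, and connectedness gives $\tilde V_k=0$ at every node. Hence the solution converges. If all $\mathcal V_k=[0,\infty)$, the $\delta_k$ can be taken arbitrarily large.

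(ii) The number $Y_N=-(I_L-I_L^*)/(V-V^*)$ has positive real part. Choose $C$ with $\omega_0C>\max(0,\operatorname{Im}Y_N)$ and set

$$Z=R+\mathrm i\omega_0L=\frac1{Y_N-\mathrm i\omega_0C},\qquad E=Z\,(Y_NV^*+I_L^*).\tag{8}$$

Then $R,L>0$. With source voltage $E$, the steady-state equations reduce to $E=Z(Y_NV+I_L)$. Both voltage–current pairs satisfy this equation by the choice of $Y_N$.

The ratio $|E|/s=|Y_N+y(s)|/|Y_N-\mathrm i\omega_0C|$ tends to $0$ as $C\to\infty$. As $C$ decreases to its lower limit, the denominator tends to $\operatorname{Re}Y_N$ if $\operatorname{Im}Y_N\ge0$, and to $|Y_N|$ otherwise. For $g(s)>0$ and $\operatorname{Im}y(s)\le0$, this limit is smaller than the numerator in both cases. Some $C$ therefore gives $|E|=s$. ∎

For loads defined on $[0,\infty)$, inequality (5) is thus the exact requirement for global plug-and-play stability. It remains to decide when it holds.

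## 3. Modeling of Nonlinear AC Loads

We recall the standard models and then describe how the quotient in (5) depends on the phase angle.

### 3.1 ZIP, Exponential and Two-Tier Loads

With $\mathbf Y=Y_P+\mathrm iY_Q$, $\mathbf I=I_P+\mathrm iI_Q$ and $\mathbf P=P_P+\mathrm iP_Q$, a ZIP load is given for $r>0$ by

$$P(r)+\mathrm iQ(r)=\mathbf Yr^2+\mathbf Ir+\mathbf P.\tag{9}$$

An exponential load with nominal voltage $V_0$ is given for $r>0$ by

$$P(r)=P_0(r/V_0)^{n_P},\qquad Q(r)=Q_0(r/V_0)^{n_Q}.\tag{10}$$

The *two-tier ZIP load* of Strehle et al. (2020) follows (9) for $r\ge V_c$ and keeps only the term $\mathbf Yr^2$ for $0\le r<V_c$. The customary threshold is $V_c=0.7V_0$.

### 3.2 Secant Admittances of Loads

**Lemma 1** (Secant circle). *Let $r\ne s$. As $V$ runs over $|V|=r$, the quotient*

$$q=\frac{y(r)V-y(s)V^*}{V-V^*}$$

*runs over the whole, possibly degenerate, circle with center $\frac{r^2y(r)-s^2y(s)}{r^2-s^2}$ and radius $\frac{rs|y(r)-y(s)|}{|r^2-s^2|}$. The minimum of $\operatorname{Re}q$ is therefore*

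$$\rho(r,s)=\frac{P(r)-P(s)}{r^2-s^2}-\frac{rs\,|y(r)-y(s)|}{|r^2-s^2|}.\tag{11}$$

**Proof.** We have $q=y(s)+(y(r)-y(s))\,V/(V-V^*)$ and

$$\frac V{V-V^*}-\frac{r^2}{r^2-s^2}=\frac{r^2V^*-s^2V}{(r^2-s^2)(V-V^*)}=\frac{VV^*}{r^2-s^2}\cdot\frac{\overline{V-V^*}}{V-V^*}.$$

The last expression has modulus $rs/|r^2-s^2|$, so $q$ lies on the stated circle. All of it is covered, because the Möbius map $V\mapsto V/(V-V^*)$ maps circles onto circles. ∎

## 4. Passivity of Nonlinear AC Loads

We use one classical fact. The role of this geometry in linear circuit theory is surveyed by Helton (1982).

**Lemma 2** (Hyperbolic distance; Beardon, 1983, Theorem 7.2.1). *On the half-plane $\operatorname{Re}y>0$, the distance $d$ induced by the line element $|dy|/\operatorname{Re}y$ satisfies*

$$\sinh\frac{d(y_1,y_2)}2=\frac{|y_1-y_2|}{2\sqrt{\operatorname{Re}y_1\operatorname{Re}y_2}}.\tag{12}$$

### 4.1 Exact Passivity Conditions

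**Proposition 2.** *Under Assumption 2, the load node (2), (3) is passive on $\mathcal V$ with index $\mu$ if and only if $\mu\le\rho(r,s)$ for all $r\in\mathcal V\setminus\{s\}$. In that case, $\frac12C|\tilde V|^2$ is a storage function. In particular, passivity on $\mathcal V$ is equivalent to (5) and to*

$$\boxed{\ \operatorname{sgn}(r-s)\,\big(P(r)-P(s)\big)\ \ge\ rs\,|y(r)-y(s)|\quad\text{for all }r\in\mathcal V.\ }\tag{13}$$

- *For a ZIP load with arbitrary real coefficients, the inequality at $r\ne s$ is equivalent to*

$$Y_P(r+s)+I_P\ \ge\ \Big|\mathbf I+\mathbf P\Big(\frac1r+\frac1s\Big)\Big|.\tag{14}$$

- *For an exponential load with $P_0>0$, put $u=\ln(r/s)$ and $v=\sqrt{rs}$. The inequality at $r\ne s$ is equivalent to*

$$P(v)^2\sinh(u)\sinh\big((n_P-1)u\big)\ \ge\ Q(v)^2\sinh^2\frac{(n_Q-2)u}2.\tag{15}$$

- *A two-tier ZIP load with nonnegative coefficients and $s>V_c$ is passive on $[0,\infty)$ if and only if*

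$$Y_P(V_c+s)+I_P\ \ge\ \Big|\mathbf I+\mathbf P\Big(\frac1{V_c}+\frac1s\Big)\Big|,\tag{16a}$$

$$Y_P(s^2-V_c^2)+I_Ps+P_P\ \ge\ \frac{V_c}s\,|\mathbf Is+\mathbf P|.\tag{16b}$$

**Proof.** We first show that passivity with index $\mu$ is equivalent to

$$\langle\tilde V,\tilde I_L\rangle\ge\mu|\tilde V|^2\quad\text{whenever }|V|\in\mathcal V.\tag{17}$$

Along (2), the derivative of $\frac12C|\tilde V|^2$ is $\langle\tilde V,\tilde I\rangle-\langle\tilde V,\tilde I_L\rangle$, so (17) is sufficient. Conversely, the constant input $I=\mathrm i\omega_0CV+I_L$ holds the node at $V$. The left side of (4) then vanishes for any storage function, and $\langle\tilde V,\tilde I\rangle=\langle\tilde V,\tilde I_L\rangle$. This gives (17).

Since $\langle\tilde V,\tilde I_L\rangle=|\tilde V|^2\operatorname{Re}q$, Lemma 1 shows that (17) with admittance $y(r)$ holds on the circle $|V|=r\ne s$ exactly when $\mu\le\rho(r,s)$. Suppose this holds for all $r\ne s$. At a jump, (17) passes to both one-sided limits, and then to the segment between them because it is affine in the admittance. On $|V|=s$, (17) reads $\mu\le g(s)$. This follows by taking any $r<s$, for which

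$$\rho(r,s)=g(s)+\frac{r^2(g(s)-g(r))-rs|y(r)-y(s)|}{s^2-r^2}\le g(s).$$

The general statement is proved, and $\mu=0$ gives (13).

For a ZIP load,

$$P(r)-P(s)=(r-s)\big(Y_P(r+s)+I_P\big),$$

$$rs\,\overline{\big(y(r)-y(s)\big)}=(s-r)\Big(\mathbf I+\mathbf P\Big(\frac1r+\frac1s\Big)\Big).$$

Dividing (13) by $|r-s|$ gives (14).

For an exponential load, $P(r)-P(s)=2P(v)\sinh(n_Pu/2)$ and

$$rs\,\overline{\big(y(r)-y(s)\big)}=2P(v)\sinh\frac{(n_P-2)u}2+2\mathrm iQ(v)\sinh\frac{(n_Q-2)u}2.$$

Squaring (13) and using $\sinh^2a-\sinh^2b=\sinh(a+b)\sinh(a-b)$ gives (15). Conversely, (15) forces $n_P\ge1$. The left side of (13) is then positive, so the squaring can be reversed.

For the two-tier load, (14) applies on $r\ge V_c$. With nonnegative coefficients, its left side is nondecreasing in $r$ and its right side is nonincreasing. It therefore holds on the whole upper tier exactly when (16a) holds. For $r<V_c$, (13) reads

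$$Y_P(s^2-r^2)+I_Ps+P_P\ge\frac rs|\mathbf Is+\mathbf P|.$$

This is most restrictive as $r\uparrow V_c$, which gives (16b). ∎

**Remark 1.** For continuous $y$, the same proof shows that (5) is strict for all $V\ne V^*$ exactly when (13) is strict for all $r\ne s$. This characterizes the strict passivity studied by Strehle et al. (2020). For nonnegative coefficients with $I_Q=P_Q=0$, (14) reduces to $Y_Prs\ge P_P$, a condition familiar from DC circuits (cf. Monshizadeh et al., 2019).

Condition (13) has a geometric meaning. For $0<r<s$ with $P(r),P(s)>0$, put

$$d=d\big(y(r),y(s)\big),\qquad \ell=\ln\frac{P(s)}{P(r)}.$$

By Lemma 2,

$$P(s)-P(r)=2\sqrt{P(r)P(s)}\,\sinh\frac\ell2,\qquad rs|y(r)-y(s)|=2\sqrt{P(r)P(s)}\,\sinh\frac d2.\tag{18}$$

Thus $\rho(r,s)\ge0$ is equivalent to $d\le\ell$: the admittance may move no farther than the logarithm of the active power rises. This relates (13) to the Jacobian test.

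**Proposition 3.** *Let $y$ be $C^1$ on an interval $\mathcal V\subseteq(0,\infty)$, and put*

$$\lambda(v)=\frac{P'(v)-v^2|y'(v)|}{2v}.\tag{19}$$

*Then $\rho(r,s)\to\lambda(s)$ as $r\to s$, and $\rho(r,s)$ is at least the minimum of $\lambda$ between $r$ and $s$. Consequently, the node is passive on $\mathcal V$ for every interior operating amplitude if and only if $\lambda\ge0$ on $\mathcal V$.*

**Proof.** The limit follows from (11). For the bound, we may take $r<s$, since $\rho$ is symmetric. Subtracting a real constant from $y$ subtracts it from both $\rho$ and $\lambda$. It therefore suffices to show that $\lambda>0$ on $[r,s]$ implies $\rho(r,s)\ge0$.

In that case $2vg+v^2g'=P'>v^2|y'|\ge v^2g'$, so $g>0$. Dividing $P'>v^2|y'|$ by $P=v^2g$ and integrating gives

$$d\le\int_r^s\frac{|y'|}g\,dv\le\int_r^s\frac{P'}P\,dv=\ell .$$

Hence $\rho(r,s)\ge0$. The last statement follows from Proposition 2 and the continuity of $\lambda$. ∎

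**Remark 2.** For (9) and (10), $\lambda$ is the smaller eigenvalue computed by Strehle et al. (2020), whose conditions amount to $\lambda>0$. Proposition 3 shows that these conditions imply (13) on a smooth voltage band, although the band is not convex. For exponential loads with $n_P=n_Q$, this implication is the inequality of Liskevich and Perelmuter (1995). At a given operating point, (13) is weaker. For example, let $\mathbf I=0$, $Y_P>0$ and $V_J^2=|\mathbf P|/Y_P<s^2$. The Jacobian test then requires $r>V_J$, whereas (14) requires only $r\ge V_J^2/s$.

**Remark 3.** The Jacobian test cannot be applied tier by tier. Take $Y_P=0.15$ S, $I_Q=60$ A, all other coefficients zero, $V_c=280$ V and $s=400$ V. Then $\lambda>0$ on both tiers. However, (16b) would require $12240\ge16800$. The load is not passive on $[0,\infty)$, and Proposition 1(ii) yields a microgrid with a second equilibrium.

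### 4.2 Loads with a Lag

A physical load adapts its admittance in finite time. We model this by replacing (3) with

$$I_L=y(x)V,\qquad \tau\frac{d}{dt}x^p=|V|^p-x^p,\tag{20}$$

where $x\in\mathcal V$ and $x>0$. The choice $p=1$ filters the amplitude, and $p=2$ filters its square, as an RMS measurement does.

**Proposition 4.** *Let Assumption 2 hold with $y$ continuous and $g\ge0$ on $\mathcal V$. For every $\tau>0$ and $p\in[1,2]$, the node (2), (20) is passive on $\mathcal V$ if and only if (13) holds. A storage function is then $\frac12C|\tilde V|^2+W(x)$, where*

$$W(x)=\tau\int_s^x\big(2v\,g(v)-s\,m(v)\big)\,dv,\qquad m(v)=\big|y(v)+\overline{y(s)}\big|.\tag{21}$$

**Proof.** The steady states with $x=|V|>0$ are those of the static load. As in Proposition 2, passivity therefore implies (13) for $r>0$. If $0\in\mathcal V$, the case $r=0$ follows by continuity.

Now assume (13) and write $r=|V|$. Expanding the inner product gives

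$$\langle\tilde V,\tilde I_L\rangle=g(x)r^2+P(s)-\operatorname{Re}\Big[\big(y(x)+\overline{y(s)}\big)V\overline{V^*}\Big].$$

Its minimum over the phase of $V$ is

$$f_x(r)=g(x)r^2+P(s)-s\,m(x)\,r .$$

Proposition 2 gives $f_x(x)\ge0$. Since $g\ge0$ and $1\le p\le2$, $f_x$ is a convex function of $r^p$. Its tangent at $r=x$ yields

$$\langle\tilde V,\tilde I_L\rangle\ge f_x(r)\ge f_x(x)+f_x'(x)\frac{r^p-x^p}{p\,x^{p-1}}\ge\tau f_x'(x)\,\dot x=\dot W,$$

where the prime denotes the derivative in $r$. This proves the dissipation inequality.

It remains to show $W\ge0$. We have

$$xf_x'(x)=2P(x)-xs\,m(x)=f_x(x)+P(x)-P(s).$$

For $x>s$, the last expression is nonnegative by (13). For $x<s$, (13) gives $P(x)\le P(s)$, and so

$$xs\,m(x)\ge xs\big(g(x)+g(s)\big)\ge2\sqrt{P(x)P(s)}\ge2P(x).$$

Thus $W'\le0$ to the left of $s$ and $W'\ge0$ to its right. ∎

**Remark 4.** Proposition 1 carries over to these loads. Part (ii) concerns steady states only. In part (i), add $W$ to $H$ and require $|x(0)-s|\le\delta$. By (20), $x(t)^p$ is a weighted mean of $x(0)^p$ and past values of $|V|^p$. Hence $x$ stays positive, stays in every interval containing $x(0)$ and all $|V(t)|$, and tends to $s$ when $|V|$ does. The rest of the proof is unchanged.

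### 4.3 Loads Behind a Passive Feeder

One may try to compensate a violation of (13) by placing lines, filters or damping resistors in front of the load. Cezar et al. (2015) observed that a shunt resistor which does this for a DC constant-power load dissipates at least half of the total power. We show that no reciprocal AC circuit avoids a loss of this kind.

A *feeder* is a balanced linear two-port between the grid and one load. Its steady states relate the grid-side voltage and current $(U,J)$ to those of the load by

$$\begin{pmatrix}U\\J\end{pmatrix}=T\begin{pmatrix}V\\I_L\end{pmatrix},\qquad\det T=1,\qquad\langle U,J\rangle\ge\langle V,I_L\rangle\ \text{ for all }(V,I_L)\in\mathbb C^2.\tag{22}$$

The last two conditions express reciprocity and passivity. They hold for every two-port of resistors, inductors, capacitors and in-phase transformers that transmits at $\omega_0$. The *efficiency* at the operating point is $\eta=P(s)/\langle U^*,J^*\rangle$.

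We call a feeder *admissible* if no π-line and ideal source at its grid side produce both $V^*$ and a second equilibrium load voltage. This is necessary for global stability of the operating point on every π-line.

**Proposition 5.** *Let Assumption 2 hold with $0\in\mathcal V$ and $P(s)>0$. For every admissible feeder and every $r\in(0,s)$ with $P(r)>0$ and $y(r)\ne y(s)$,*

$$\eta\ \le\ \frac{e^{(d+\ell)/2}-1}{e^{d}-1},\tag{23}$$

*with $d$ and $\ell$ as in (18). The right side is less than one exactly when (13) fails at $r$.*

**Proof.** By rotation, we may take $V^*=s$. For $\xi=(V,I)$ and $\xi'=(V',I')$ in $\mathbb C^2$, define the Hermitian forms

$$h(\xi,\xi')=\tfrac12(\bar VI'+\bar IV'),\qquad h_T(\xi,\xi')=h(T\xi,T\xi'),\qquad D=h_T-h.$$

We abbreviate $h(\xi,\xi)$ to $h(\xi)$, and likewise for $h_T$ and $D$. These three values are the load power, the input power and the loss. By (22), $D$ is positive semidefinite. Computing Gram determinants and using $\det T=1$ gives

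$$|h(\xi,\xi')|^2-h(\xi)h(\xi')=|h_T(\xi,\xi')|^2-h_T(\xi)h_T(\xi')=\tfrac14\big|\det[\xi\ \xi']\big|^2.\tag{24}$$

*Step 1: the input power must fall with the voltage.* Let $\xi=(s,y(s)s)$ and $\xi'=(r,\hat yr)$, where $0\le r<s$ and $\hat y$ is any admittance the load may take at $r$. Put

$$A=h_T(\xi)\ge P(s)>0,\qquad B=h_T(\xi'),\qquad\Delta=\tfrac12rs|\hat y-y(s)|.$$

The common value in (24) is then $\Delta^2$.

Suppose $h_T(e^{\mathrm i\theta}\xi'-\xi)<0$ for some $\theta$. Construction (8), applied to $(U,J)$, would then give a second equilibrium. Admissibility therefore implies $A+B\ge2|h_T(\xi,\xi')|$. Squaring and using (24) yields $|A-B|\ge2\Delta$.

If $A=B$, then $\Delta=0$, so $\xi'=(r/s)\xi$ and $B=(r/s)^2A<A$, a contradiction. The pairs $(r,\hat y)$ form a connected set, because the jumps are filled by segments. On this set, $A-B$ is continuous, never zero, and positive at $r=0$. Hence

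$$A-B\ge2\Delta.\tag{25}$$

*Step 2: the loss cannot fall too fast.* Fix $r$ as in the statement and take $\hat y=y(r)$. By (18) and (24),

$$\Delta=\sqrt{P(r)P(s)}\,\sinh\tfrac d2>0,\qquad|h(\xi,\xi')|=\sqrt{P(r)P(s)}\,\cosh\tfrac d2.$$

Multiply $\xi'$ by a unit complex number so that $h(\xi,\xi')>0$. This changes neither $B$ nor $D(\xi')$. Put $c=e^{-(d+\ell)/2}$ and $\nu=\xi'-c\xi$. Then $h(\xi,\nu)=\Delta$ and $\det[\xi\ \nu]=\det[\xi\ \xi']$, so (24) gives $h(\nu)=0$. The identity for $h_T$ now reads

$$|\Delta+D(\xi,\nu)|^2-\big(P(s)+D(\xi)\big)D(\nu)=\Delta^2.$$

By the Cauchy–Schwarz inequality for $D$, it follows that

$$2\Delta\operatorname{Re}D(\xi,\nu)=P(s)D(\nu)+D(\xi)D(\nu)-|D(\xi,\nu)|^2\ge0.$$

Therefore

$$D(\xi')=D(\nu)+2c\operatorname{Re}D(\xi,\nu)+c^2D(\xi)\ge c^2D(\xi),$$

that is, $B\ge P(r)+c^2(A-P(s))$.

*Step 3: combining the bounds.* We have $P(r)=c^2e^dP(s)$ and $2\Delta=c(e^d-1)P(s)$. Inserting the bound on $B$ into (25) gives

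$$(1-c^2)A\ge2\Delta+P(r)-c^2P(s)=c(1+c)(e^d-1)P(s).$$

Division by $c(1+c)(e^d-1)A$ yields (23). Its right side is less than one exactly when $\ell<d$. ∎

**Corollary 1.** *Let the load be as in Proposition 5, and let $0<V_c<s$.*

*(i) If the load draws constant power on $[V_c,s]$, at any power factor, then every admissible feeder has $\eta\le V_c/(V_c+s)$.*

*(ii) Consider a two-tier ZIP load with nonnegative coefficients and $I_Q=P_Q=0$ that is not passive on $[0,\infty)$. The shunt conductance $G=P_P/(sV_c)-Y_P$ makes it passive on $[0,\infty)$ and attains (23) at $r=V_c$. No admissible feeder is more efficient.*

**Proof.** Take $r=V_c$ throughout.

(i) Here $\ell=0$, so (23) reads $\eta\le1/(1+e^{d/2})$. By (12), $e^d\ge g(r)/g(s)=s^2/r^2$.

(ii) For this load, (16b) always holds and (16a) reads $Y_PsV_c\ge P_P$. Hence $G>0$, and replacing $Y_P$ by $Y_P+G$ makes the load passive. The shunt is admissible by Proposition 1(i). The choice of $G$ gives $(g(s)+G)s=(g(r)+G)r$, so

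$$\eta=\frac{g(s)}{g(s)+G}=\frac{s/r-1}{g(r)/g(s)-1}.$$

The susceptance is constant and $g(r)>g(s)$. Thus (12) gives $e^d=g(r)/g(s)$, and $e^{(d+\ell)/2}=s/r$. This is equality in (23). ∎

For $V_c=0.7s$, the bound in (i) is $7/17\approx41\%$. Part (ii) attains it when $P_P$ is the only nonzero coefficient.

## 5. Numerical Example

We evaluate the formulas for the initial ZIP load simulated by Strehle et al. (2020):

$$\mathbf Y=(0.15+0.05\mathrm i)\ \text{S},\qquad\mathbf I=(2+9\mathrm i)\ \text{A},\qquad\mathbf P=(4.5+19\mathrm i)\ \text{kVA}.$$

We take $s=400$ V, $V_c=280$ V and a frequency of 50 Hz. All results are rounded.

| Quantity | Jacobian test | Proposition 2 |
|---|---|---|
| Lower end of the passivity interval | 373.0 V | 347.8 V |
| Radius $\delta$ in Proposition 1 | 27.0 V | 52.2 V |
| Least $Y_P$ for passivity on $[V_c,\infty)$ | 0.262 S | 0.185 S |
| Least $Y_P$ for passivity on $[0,\infty)$ | not applicable (Remark 3) | 0.185 S |

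With $Y_P=0.15$ S, the load passes the Jacobian test at its operating point, but $\rho(300,400)=-0.023$ S. Construction (8) gives $R=0.39\ \Omega$, $L=13.05$ mH and $C=970\ \mu$F. A 400 V source behind this line supports equilibria with load amplitudes of both 400 V and 300 V.

At $r=V_c$ we find $d=0.678$ and $\ell=0.555$. By (23), every admissible feeder has an efficiency below 88%. A shunt conductance of 0.035 S makes the load passive on $[0,\infty)$ with an efficiency of about 84%.

## 6. Conclusion

Inequality (13) characterizes the passivity of balanced static AC loads with piecewise continuous admittance, which answers the question raised by Strehle et al. (2020). With passive and detectable DGUs, it also decides whether a load permits global stability of a given equilibrium in every microgrid. It remains exact under a first-order lag for continuous, non-generating loads, and (23) gives a lower bound on the loss that a reciprocal feeder needs to compensate a violation below the operating voltage.

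The necessity statements for networks allow all π-lines, including those with large capacitance, so weaker load conditions may suffice for restricted line data. We have shown (23) to be sharp only for loads with constant susceptance. The optimal feeder for other loads, and feeders shared by several loads, remain open.
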